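# On the Approximability of Multistage Risk-Averse Metric Facility Location with Few or Many Capacity Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the risk-averse two-stage and multistage facility location models of Yu and Shen (2021) can be approximated. Demand is splittable and follows an explicit scenario tree. Shipping costs are a fixed metric times a stage-dependent rate, and capacities are hard and constant over time. Rents may vary arbitrarily with the site and the stage, but not with the scenario. Let $\nu$ be the number of capacity sizes after rounding to powers of two. We give a randomized polynomial-time algorithm that never violates a capacity and has expected ratio $O(\log 2\nu)$. The ratio does not otherwise depend on the numbers of sites, stages or scenarios, on the rents, or on the risk parameters. In particular, it is constant when the capacities are equal or within a constant factor of each other. The bound matches the integrality gap of the relaxation that uses the exact convex hull at every tree node. For each large fixed $\nu$, we also show that approximation within $\Omega(\log\nu/\log\log\nu)$ is NP-hard, even with one scenario and a tree metric.

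## 1. Introduction

Warehouses, depots and charging stations are opened over several years, before demand is fully known. Each site has a hard capacity and pays rent from its opening to the end of the horizon. Yu and Shen (2021) model this on a scenario tree with an expected conditional risk measure (ECRM). They compare adaptive policies with two-stage plans, which fix all opening dates in advance. Both models are NP-hard. Their approximation algorithms allow general shipping costs, but the guarantee deteriorates with the number of sites and the spread of the rents.

With metric costs and a single period, constant ratios have been known since Pál et al. (2001). Two difficulties arise with several periods.

**Rents that Change over Time.** A site opened early to serve its neighborhood may later be filled by other demand, and must then be supplemented. The ranking of sites by remaining rent can change at every stage, and a policy does not know which sites will fill up.

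**Risk Aversion.** Conditional value-at-risk (CVaR) at level $\alpha$ magnifies rare costs. A rounding that is good only on average may lose a factor $1/(1-\alpha)$.

This paper asks which features of the metric model prevent a constant ratio. The answer is the number $\nu$ of capacity sizes. When $\nu$ is bounded, a constant ratio holds for every horizon, rent schedule and risk level. When $\nu$ is unbounded, no constant ratio is possible unless P = NP. The instances tested by Yu and Shen have $\nu\le4$. Table 1 lists the results.

**Table 1.** Results for the models without prioritization, under Assumption 1.

| | Bounded $\nu$ | General $\nu$ |
|---|---|---|
| Expected approximation ratio | $O(1)$ (Corollary 1) | $O(\log2\nu)$ (Theorem 1) |
| Factor in estimating $z^{TS}/z^{MS}$ | $O(1)$ | $O(\log2\nu)$ (Corollary 2) |
| Worst integrality gap of (2) | $O(1)$ | $\Theta(\log2\nu)$ (Theorem 1, Example 1) |
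| NP-hard approximation factor | | $\Omega(\log\nu/\log\log\nu)$ (Theorem 2) |

The main step is an online rounding that never looks at the demand. Its analysis uses a certificate built from the entire future of a scenario. The algorithm cannot compute this certificate, but at least half of every shortage that it observes lies inside it. This is enough to pay for all repairs.

Section 2 develops the algorithm, Section 3 gives the lower bounds, and Section 4 concludes. Earlier work is discussed in Appendix A. Proofs are in Appendix B, and Appendix C contains the tight example.

**Notation.** We write $[k]=\{1,\dots,k\}$, $f(S)=\sum_{i\in S}f_i$ and $f\cdot X=\sum_i f_iX_i$. The base of $\log$ is 2. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Approximability of Risk-Averse Multistage Facility Location

Section 2.1 states the models and a relaxation. Section 2.2 treats two substructures, and Section 2.3 combines them into the algorithm.

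### 2.1. Problem Formulations

There are $M$ sites, $N$ customers and $T$ stages. The scenario tree $\mathcal T$ is given explicitly and has root $1$. Node $n$ has stage $t_n$, probability $p_n>0$, parent $a(n)$, children $\mathcal C(n)$ and demand vector $d_n$. A set of sites is *feasible* at $n$ if its capacity is at least the total demand at $n$. The set $[M]$ is feasible at every node, and all data are rational.

**Assumption 1.** Site $i$ has capacity $h_i>0$ at all stages and rent $f_{ti}\ge0$ at stage $t$. Shipping one unit from $i$ to $j$ at stage $t$ costs $\gamma_t\,c(i,j)$. Here $\gamma_t\ge0$, and $c$ is a metric on sites and customers, with zero distances allowed.

The *class* of site $i$ is $\ell(i)=\lfloor\log(h_i/h_{\min})\rfloor$, and $\nu$ is the number of classes that occur. Thus $\nu$ is at most the number of distinct capacities, and at most $1+\log(h_{\max}/h_{\min})$.

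For a feasible set $S$, let
$$Q_n(S)=\min\Big\{\sum_{i\in S,\,j}c(i,j)y_{ij}:\ \sum_{i\in S}y_{ij}=d_{nj},\ \sum_jy_{ij}\le h_i,\ y\ge0\Big\}.$$
We write $Q(S)$ when the demand vector is understood. A *policy* chooses feasible sets $S_n\supseteq S_{a(n)}$. Its cost at node $n$ is $g_n=f_{t_n}(S_n)+\gamma_{t_n}Q_n(S_n)$.

Let $\rho_t=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$, with $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$. The multistage model minimizes the ECRM
$$\mathbb F^{MS}(g)=g_1+\sum_{n:\,t_n<T}p_n\,\rho_{t_n+1}\big(g_m:m\in\mathcal C(n)\big),$$
where each risk uses the conditional probabilities. The two-stage model requires $S_n$ to depend only on $t_n$, and minimizes
$$\mathbb F^{TS}(g)=g_1+\sum_{t\ge2}\rho_t(g_n:t_n=t).$$
The optimal values are $z^{MS}$ and $z^{TS}$. We drop the superscript in statements about both models.

Each $\mathbb F$ is monotone and positively homogeneous. It also satisfies
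$$\mathbb F(g)\ge\sum_np_ng_n,\qquad \mathbb F(g+b)=\mathbb F(g)+\sum_np_nb_n.\tag{1}$$
The identity holds when $b$ is constant on siblings for $\mathbb F^{MS}$, and constant on stages for $\mathbb F^{TS}$.

Our relaxation chooses a distribution $\zeta_n$ over the feasible sets at each node:
$$
\begin{aligned}
z_{LP}=\min\ &\mathbb F\big((f_{t_n}\cdot X_n+\gamma_{t_n}q_n)_{n\in\mathcal T}\big)\\
\text{s.t. }&\sum_S\zeta_{nS}=1,\quad \sum_{S\ni i}\zeta_{nS}\le X_{ni},\quad \sum_S\zeta_{nS}Q_n(S)\le q_n,\\
&X_{a(n)}\le X_n,\quad \zeta\ge0 .
\end{aligned}\tag{2}
$$
In the two-stage version, $X_n$ depends only on $t_n$. Every policy gives a solution of (2), so $z_{LP}\le z$.

**Lemma 1.** *A feasible solution of (2) with $X\le1$ and value at most $11z_{LP}$ can be computed in polynomial time.*

### 2.2. Analysis of Two Substructures

**A single stage.** Put $\mu=1/300$ and fix a vector $X\ge0$. The *mass* of a set $U$ of sites is $X(U)$. Site $i$ is *small* if $X_i<\mu$, and *large* otherwise.

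For a small site $i$, let $r_i$ be the least radius of a ball around $i$ in which the small sites of class at least $\ell(i)$ have mass at least $\mu$. Set $r_i=\infty$ if there is no such ball. The next condition controls the shipping cost for all demands at once.

**Proposition 1.** *Let $S$ contain all large sites. Suppose that every small site $i$ with $r_i<\infty$ can divide a load $h_iX_i$ among small sites of $S$ within distance $17r_i$, so that no site $i'$ receives more than $h_{i'}/4$ in total. Fix any demand vector and any random feasible set $S^*$ with $\Pr[i\in S^*]\le X_i$ for all $i$. Then $S$ is feasible and $Q(S)\le138\,\mathbb E\,Q(S^*)$.*

To meet this condition, we first collect the loads in groups.

**Lemma 2.** *For each class $\ell$, one can compute in polynomial time disjoint sets of small sites of class at least $\ell$, called bundles, each of mass at least $\mu$. Every small site $i$ of class $\ell$ with $r_i<\infty$ is assigned to a bundle that has diameter at most $6r_i$ and lies within distance $5r_i$ of $i$. The sites assigned to any one bundle have mass at most $4\mu$.*

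**Sampling over time.** Let $k,m$ be positive integers with $k\ge8m$. Consider a finite set of *atoms*. Each atom is located at a site and has a *life*, which is an interval of stages. The atoms of a site carry distinct numbers from $[m]$.

Every site draws a red number and a blue number, independently and uniformly from $[m]$. Its atoms with those numbers get those colors. A site is *marked* at stage $t$ if it has a red or blue atom alive at $t$. For a set $P$ of atoms, let $\Gamma_t(P)$ be the set of sites marked at $t$ within distance $2\,\mathrm{diam}(P)$ of some atom of $P$. For a family $\mathcal A$, let $\Gamma_t(\mathcal A)=\bigcup_{P\in\mathcal A}\Gamma_t(P)$.

**Proposition 2.** *One can declare some atoms bad, as a function of the locations, lives and colors, so that:*

1. *Each atom is bad with probability at most $10e^{-k/(8m)}$.*
2. *Let $t$ be any stage and $\mathcal A$ any family of disjoint sets, each consisting of $28k$ atoms alive at $t$. If $|\Gamma_t(\mathcal A)|\le|\mathcal A|$, then at least half of the atoms in these sets are bad.*

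The same bad set works for all stages and all families. This avoids a union bound over either.

### 2.3. Approximation Algorithms

The rounding receives vectors $0=X^0\le X^1\le\dots\le X^T\le1$ one at a time. Let $F_{ti}=\sum_{\tau\ge t}f_{\tau i}$ be the cost of opening $i$ at stage $t$. It is nonincreasing in $t$. Let $s^*$ be the least integer with $4^{s^*}\ge M$, and put
$$L=\lceil8\ln(320\nu)\rceil,\qquad m_s=4^{s^*-s},\qquad k_s=Lm_s,\qquad D=224k_0/\mu .$$
Replace $X^t$ by $\lfloor4DX^t\rfloor/D$. Each increment of $1/D$ in a coordinate is an atom, which *arrives* at that site and stage. For an atom $e$ at site $i$, write $F_t(e)=F_{ti}$.

For each class $\ell$ we keep *levels* $s=0,\dots,s^*$.

- An atom at a site of class at least $\ell$ enters level $0$ on arrival. It enters level $s+1$ when it is *promoted* at level $s$, and it also remains in level $s$.
- Its life in a level starts at the stage after its entry, and lasts while its site is small.
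- The first $m_s$ atoms of a site to enter level $s$ are numbered in order of entry. They are colored as in Proposition 2.

All color draws are independent, except that the draws of level $0$ are shared by all classes. Ties are broken by a fixed rule throughout.

**Algorithm 1. Rounding at stage $t$.**

1. Before reading $X^t$, open every site with a red or blue atom that entered its level at stage $t-1$. Call the current open set $S_t^-$.
2. Read $X^t$, open all large sites, and form the bundles of Lemma 2 for every class.
3. Call a bundle *fresh* if at least $\mu D/2$ of its atoms arrive at stage $t$. Open a set $R$ that meets every fresh bundle, chosen by Lemma 3.
4. In every other bundle, consider the atoms that arrived before $t$. The $\mu D/4=56k_0$ of them with the largest $F_t$ form a *packet* of level $0$. Choose the site of one of the remaining earlier atoms as the bundle's *representative*, again by Lemma 3.
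5. For each class and for $s=0,\dots,s^*$, apply the first applicable rule to each packet of level $s$.
   - (a) If one of its sites had at least $m_s$ atoms in level $s$ before stage $t$, stop processing the packet. That site is already open.
   - (b) If at least $28k_s$ of its atoms were promoted at level $s$ before stage $t$, form from them two disjoint packets of level $s+1$, each of size $14k_s=56k_{s+1}$.
   - (c) Otherwise keep $28k_s$ of its unpromoted atoms as a *terminal* packet. Its *price* is the value of $F_t$ at its bundle's representative.
6. For each class and level, scan the terminal packets by nonincreasing price. Accept a packet if it and the packets already accepted can be matched to distinct sites, each packet $P$ to a site of $\Gamma_t(P)$. Only the marks of this class and level are used. For each rejected packet, open its bundle's representative.
7. For each class, level and $\theta>0$, let $\mathcal A_\theta$ maximize $|\mathcal A|-|\Gamma_t(\mathcal A)|$ over families of terminal packets of price at least $\theta$. *Charge* every atom of a terminal packet $P$ the amount
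$$\chi(P)=\int_0^\infty\mathbf 1[P\in\mathcal A_\theta]\,d\theta .$$
Promote each atom $e$ of a terminal packet whose total charge in this level is now at least $F_t(e)$.

The final open set is $S_t$. We take $\mathcal A_\theta$ constant between consecutive prices. Steps 6 and 7 then need polynomially many bipartite matching computations. Rule 5(a) always applies at level $s^*$, because $m_{s^*}=1$.

**Lemma 3.** *Let $\Delta^t=X^t-X^{t-1}$ and $\beta=4(1+\ln\nu)/\mu$. In polynomial time, one can choose $R$ and the set $R'$ of all representatives so that*
$$f_t(R)\le\beta f_t\cdot\Delta^t,\qquad F_t(R)\le\beta F_t\cdot\Delta^t,\qquad f_t(R')\le\beta f_t\cdot X^t .$$

**Proposition 3.** *For every fixed input sequence, Algorithm 1 has the following properties.*

1. *Always, for every demand vector and every random feasible set $S^*$ with marginals at most $X^t$, the set $S_t$ is feasible and $Q(S_t)\le276\,\mathbb E\,Q(S^*)$.*
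2. *Always, $f_t(S_t\setminus S_t^-)\le O(L)\,f_t\cdot X^t$.*
3. $\mathbb E\sum_tf_t(S_t)\le O(L)\sum_tf_t\cdot X^t$.

Properties 1 and 2 hold for every outcome of the colors. The remaining cost at a stage is committed one stage earlier, where an ECRM takes only its expectation. This is why the risk parameters do not enter the ratio.

**Theorem 1.** *Under Assumption 1, the risk-averse multistage and two-stage models each have a randomized polynomial-time algorithm that always returns a feasible policy and has expected objective value at most*
$$O(\log2\nu)\,z_{LP}\le O(\log2\nu)\,z .$$

**Corollary 1.** *Under Assumption 1, the expected ratio is $O(\log\log(4h_{\max}/h_{\min}))$. It is constant if $h_{\max}/h_{\min}$ is bounded, or if the number of distinct capacities is bounded.*

**Corollary 2.** *Under Assumption 1, if $z^{MS}>0$, then $z^{TS}/z^{MS}$ can be estimated within a factor $O(\log2\nu)$ in deterministic polynomial time.*

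## 3. Inapproximability with Many Capacity Sizes

All instances in this section have one scenario, so the two models coincide.

### 3.1. Problem Formulation

An instance of *path–interval cover* has an ordered set of *slots* and a rooted tree with layers at heights $0,\dots,W-1$. An *object* consists of a vertical path, an interval of slots and a positive rational weight. It covers a (vertex, slot) pair if its path contains the vertex and its interval contains the slot. Some pairs are *requests*, each covered by at least one object. A *cover* is a set of objects that covers all requests.

Let $Z$ be a common multiple of the denominators of the weights that is at least the total number of vertices, objects and requests.

**Lemma 4.** *For every integer $G\ge1$, one can construct in time $(2GZ)^{O(W)}$ a number $B$ and a one-scenario instance with the following properties. The metric is a tree metric, $\gamma_t=1$, and there are at most $W$ distinct capacities. All data are integers bounded by $(2GZ)^{O(W)}$. Moreover:*

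1. *A cover of weight at most $2$ implies $z\le3B$. A fractional cover of weight at most $2$ implies $z_{LP}\le3B$.*
2. *If $z\le GB$, there is a cover of weight at most $G$.*

### 3.2. Analysis of the Substructure

We use the binary form of a rectangle family of Pach and Tardos (2013). A *cell* is a pair of a *column* $x\in\{0,1\}^K$ and a *row* $y\in\{0,1\}^K$. Columns are sorted lexicographically from the first coordinate, and rows from the last.

For $\kappa\in[K]$, a *$\kappa$-box* is a set of cells obtained by fixing $x_1,\dots,x_\kappa$ and $y_\kappa,\dots,y_K$, with $x_\kappa=y_\kappa$. It is the product of an interval of columns and an interval of rows. There are $2^K$ boxes for each $\kappa$. Put $U(x,y)=\{\kappa:x_\kappa\ne y_\kappa\}$. The cell $(x,y)$ lies in no $\kappa$-box if $\kappa\in U(x,y)$, and in exactly one otherwise.

**Proposition 4.** *For every family $\mathcal B$ of boxes, there is a perfect matching of columns to rows whose cells lie in no box of $\mathcal B$ and satisfy $\sum|U(x,y)|\le2|\mathcal B|$.*

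### 3.3. Lower Bounds on the Approximation Ratio

**Theorem 2.** *There is a constant $\varepsilon>0$ such that, for every sufficiently large fixed $\nu$, it is NP-hard to approximate $z$ within $\varepsilon\log\nu/\log\log\nu$ on instances with at most $\nu$ distinct capacities. This holds with one scenario, a tree metric, $\gamma_t=1$ and polynomially bounded integer data.*

**Remark 1.** Relative to (2), Theorem 1 is tight up to a constant. Example 1 in Appendix C has $z/z_{LP}=\Omega(\log\nu)$.

## 4. Conclusion

Under Assumption 1, bounding the number of capacity sizes gives a constant ratio for every horizon, rent schedule and risk level. Without that bound, no constant ratio is possible unless P = NP.

A factor $\log\log\nu$ remains between the algorithm and the hardness result. Our constants are large, and we have not tested the algorithm numerically. The analysis does not cover scenario-dependent rents, nested risk measures or priority lists.

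## Appendix A. Literature Review and Contributions

### A.1. Facility Location and Multistage Models

Our models are those of Yu and Shen (2021), with the ECRMs of Homem-de-Mello and Pagnoncelli (2016). Huang and Ahmed (2009) and Yu and Shen (2024) study capacity planning, where a site may hold many units, and obtain data-dependent or asymptotic guarantees.

For risk-neutral uncapacitated facility location, Swamy and Shmoys (2012) give a ratio linear in the number of stages. Byrka and Srinivasan (2018) remove this dependence for covering problems. Both papers allow scenario-dependent costs and sampled distributions, which we do not.

For one period with hard capacities, Pál et al. (2001) and Bansal et al. (2012) give constant ratios by local search. An et al. (2017) give one by LP rounding. We know of no published ratio independent of the instance size for hard capacities with arbitrary stage-dependent rents.

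### A.2. Rounding and Hardness Techniques

The separation of large and small sites follows An et al. (2017). Proposition 1 replaces their flow argument by a random truncation of the transportation dual. Lemma 2 uses clustering in the manner of Shmoys et al. (1997). Lemma 1 is the standard use of approximate separation, as in Carr and Vempala (2002).

Treating capacities as priorities comes from Chakrabarty et al. (2010). The closest guarantee in form is that of Bansal and Pruhs (2014) for deterministic scheduling, which is doubly logarithmic in the job sizes. It uses quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012), an offline method. Our promotions are a form of reweighting (Brönnimann and Goodrich 1995). Bosman and Olver (2020) also alternate sampling with a reduction of the remaining fractional cost. The new ingredients are Proposition 2 and its use to pay for online repairs.

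The boxes of Section 3.2 and their logarithmic covering gap are due to Pach and Tardos (2013). The views in the proof of Theorem 2 resemble the layers of Dinur et al. (2005), and the pairwise agreement argument follows Feige (1998).

## Appendix B. Details of the Proofs

**Proof of Lemma 1.** We use the theorem of Pál et al. (2001) that single-period metric facility location with hard capacities and splittable demand has a polynomial-time approximation of ratio below $10$.

Linearize CVaR with the usual auxiliary variables. The equations $\sum_S\zeta_{nS}=1$ are then the only inhomogeneous constraints of (2). Hence the dual maximizes $\sum_n\xi_n$ subject to
$$\xi_n\le\sum_{i\in S}w_{ni}+w_{n0}Q_n(S)\qquad\text{for all }n\text{ and feasible }S,$$
together with $w\ge0$ and polynomially many constraints that do not involve $\xi$.

Minimizing the right side is a single-period problem. The approximation algorithm therefore either finds a violated constraint or shows that replacing $\xi$ by $\xi/10$ gives a feasible dual point. Run the ellipsoid method with this oracle and a binary search on the objective. It produces polynomially many constraints whose restricted dual has value at most $11z_{LP}$. Solve the corresponding restricted primal and truncate $X$ at $1$. ∎

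**Proof of Proposition 1.** Add to $S$ a large dummy site that can serve all demand, at a common distance $\Delta\ge\max c$ from all points. We prove the inequality for this enlarged set, still called $S$. Letting $\Delta\to\infty$ then gives feasibility and the inequality for the original set.

Transportation duality gives, for every feasible set $S'$,
$$Q(S')=\max\Big\{\sum_jd_j\varphi(j)-\sum_{i\in S'}h_i\varphi(i):\ \varphi\ge0,\ \varphi\text{ is 1-Lipschitz}\Big\}.\tag{3}$$
Indeed, optimal capacity multipliers $v_i\ge0$ extend to $\varphi(x)=\min_{i\in S'}(v_i+c(i,x))$. Fix an optimal $\varphi$ and an optimal flow $y$ for $S$. By complementary slackness, $y_{ij}>0$ implies $\varphi(j)-\varphi(i)=c(i,j)$. Also $\varphi(i)=0$ at every site of $S$ with unused capacity.

Call a small site $i$ *exposed* if $r_i>\varphi(i)/34$. For every point $x$, the exposed sites within distance $\varphi(x)/69$ of $x$ have mass less than $\mu$. Otherwise one of least class among them, say $i$, would have $r_i\le2\varphi(x)/69$ and $\varphi(i)\ge68\varphi(x)/69$. It would then not be exposed.

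Let $E^*$ be the set of exposed sites in $S^*$, and define
$$\psi(x)=\min\{\varphi(x),\ 69\,c(x,E^*)\},\qquad c(x,\emptyset)=\infty .$$
This random function is $69$-Lipschitz, satisfies $0\le\psi\le\varphi$, and vanishes on $E^*$. By the preceding paragraph, $\Pr[\psi(x)\ne\varphi(x)]\le\mu$ for every $x$.

An unexposed small site $i$ sends its load at most a distance $\varphi(i)/2$, so only to sites where $\varphi\ge\varphi(i)/2$. Hence
$$\mathbb E\sum_{i\in S^*\text{ small}}h_i\psi(i)\le\sum_{i\text{ small, unexposed}}h_iX_i\varphi(i)\le\frac12\sum_{i\in S\text{ small}}h_i\varphi(i)\le\mathbb E\sum_{i\in S\text{ small}}h_i\psi(i).$$
All large sites lie in $S$. Applying (3) to $S^*$ and $\psi/69$ now gives
$$69\,\mathbb E\,Q(S^*)\ge\mathbb E\Big[\sum_jd_j\psi(j)-\sum_{i\in S}h_i\psi(i)\Big]=\sum_{i,j}y_{ij}\,\mathbb E[\psi(j)-\psi(i)].$$
The equality uses $\psi(i)=0$ at sites with unused capacity.

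If $y_{ij}>0$, then $\psi(j)-\psi(i)$ equals $c(i,j)$ with probability at least $1-2\mu$, and is always at least $-69c(i,j)$. Its expectation is at least $(1-140\mu)c(i,j)\ge c(i,j)/2$. The right side is thus at least $Q(S)/2$. ∎

**Proof of Lemma 2.** Consider the small sites of class at least $\ell$. If their mass is below $\mu$, no bundle is needed. Otherwise let $\bar r_i$ be the least radius around $i$ that contains mass at least $\mu$ of these sites. For sites of class $\ell$ we have $\bar r_i=r_i$.

Scan the sites by increasing $\bar r_i$. Make $i$ a center unless an earlier center is within $2\bar r_i$. Then attach every site to its nearest center. Distinct centers $v,v'$ satisfy $c(v,v')>2\max(\bar r_v,\bar r_{v'})$, so all sites within $\bar r_v$ of $v$ attach to $v$. If $i$ attaches to $v$, then $c(i,v)\le2\bar r_i$ and $\bar r_v\le c(i,v)+\bar r_i\le3\bar r_i$.

Sort the sites attached to $v$ by distance from $v$. Cut the list into consecutive groups, closing a group as soon as its mass reaches $\mu$. The closed groups are the bundles, and every group has mass below $2\mu$. Assign the class-$\ell$ sites of the first group to the first bundle, and those of each later group to the preceding bundle. The bundle of $i$ lies within $\max(\bar r_v,c(i,v))\le3r_i$ of $v$. All the stated bounds follow. ∎

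**Proof of Proposition 2.** A *bracket of size $b$* for an atom $e$ is a pair of sets of $b$ atoms such that, at each stage of the life of $e$, at least one of the two sets is entirely alive. We use the following fact.

> (∗) In any set of atoms alive at a common stage $t$, all but at most $2b$ atoms have a bracket of size $b$ inside the set.

To see this, take the $b$ atoms whose lives start first and the $b$ whose lives end last. For any other atom $e$, the first set is alive from the start of the life of $e$ until $t$. The second is alive from $t$ until its end.

*Definition of the bad atoms.* For each atom $e$ with a bracket of size $k$, fix one that minimizes the largest distance from $e$ to its atoms. Call this distance $\sigma_e$. Declare $e$ bad if either set contains no red atom. Otherwise choose a red atom in each set, and call their sites the *anchors* of $e$.

Let $\mathcal L_v$ be the set of atoms with anchor $v$. These sets do not depend on the blue draws, and each atom lies in at most two of them.

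For each $v$, each $e\in\mathcal L_v$ and each integer $a\ge0$, consider the brackets of size $2^ak$ for $e$ inside $\mathcal L_v$. If there is one, fix one that minimizes the largest $\sigma_{e'}$ over its atoms $e'$. Declare $e$ bad also if either of its sets has fewer than $2^a$ blue atoms.

*Part 1.* Among $b$ fixed atoms, the number of a given color is a sum of independent indicators, one for each site, with mean $b/m$. By the Chernoff bound and $k/m\ge8$, an atom is bad with probability at most
$$2e^{-k/m}+4\sum_{a\ge0}e^{-2^ak/(8m)}\le10e^{-k/(8m)}.$$

*Part 2.* By (∗), all but $2k$ atoms $e$ of each $P\in\mathcal A$ have $\sigma_e\le\mathrm{diam}(P)$. Let $I$ be the set of such atoms that are not bad, over all $P\in\mathcal A$. Each $e\in I$ has an anchor whose red atom is alive at $t$, and this anchor is in $\Gamma_t(\mathcal A)$. Assign $e$ to one such anchor. This partitions $I$ into sets $I_v\subseteq\mathcal L_v$.

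For each nonempty $I_v$ we find at least $|I_v|/(4k)$ sites of $\Gamma_t(\mathcal A)$. If $|I_v|\le2k$, take $v$ itself.

Otherwise choose $a\ge0$ with $2^{a+1}k<|I_v|\le2^{a+2}k$, and let $e^*$ maximize $\sigma$ on $I_v$. By (∗), some $e\in I_v$ has a bracket of size $2^ak$ inside $I_v$. Hence every atom $e'$ in the bracket fixed for $(v,e,a)$ has $\sigma_{e'}\le\sigma_{e^*}$. Both $e'$ and $e^*$ have anchor $v$, so they are within distance $2\sigma_{e^*}$ of each other. One set of this bracket is alive at $t$. It has at least $2^a$ blue atoms, because $e$ is not bad. Their sites are distinct and lie in $\Gamma_t(\mathcal A)$.

A site is counted at most once as an anchor and at most twice through its blue atom. Therefore $|I|\le12k|\Gamma_t(\mathcal A)|\le12k|\mathcal A|$. So at most $14k|\mathcal A|$ of the $28k|\mathcal A|$ atoms are not bad. ∎

**Proof of Lemma 3.** Every site lies in at most $\nu$ bundles. When each element lies in at most $\nu$ sets, the greedy algorithm finds a hitting set of weight at most $1+\ln\nu$ times that of any fractional hitting set (Chvátal 1979).

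For the fresh bundles, $2\Delta^t/\mu$ is a fractional hitting set. Restrict to its support and use the weights
$$\frac{f_{ti}}{f_t\cdot\Delta^t}+\frac{F_{ti}}{F_t\cdot\Delta^t}.$$
Omit a term if its denominator is zero, since its numerator then vanishes on the support. The fractional weight is at most $4/\mu$, which gives both bounds on $R$.

In any other bundle, at least $\mu D/4$ earlier atoms remain outside the packet. So $4X^t/\mu$ fractionally hits the sets of eligible representatives. Use the weights $f_{ti}$. ∎

**Proof of Proposition 3.** The initial rounding increases $X^t$ by a factor of at most $4$. The sites rounded to zero have total mass at most $M/(4D)\le1/2$, and every other coordinate at least doubles. Condition $S^*$ on avoiding the former sites. Its marginals are then at most the rounded vector, and its expected cost at most doubles. It thus suffices to work with the rounded vectors, with $138$ in place of $276$.

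*Part 1.* We verify the condition of Proposition 1. Each small site with finite $r_i$ sends its load to its bundle. A fresh bundle passes its load to a site of $R$ in the bundle.

In any other bundle, the packet of level $0$ carries the load, and rule 5(b) divides it equally. A packet stopped by rule 5(a) passes its share to the open site found there. A rejected packet passes its share to the representative, and an accepted packet to its matched site.

For class $\ell$, all receiving sites are open, small and of class at least $\ell$. The load of site $i$ travels at most $5r_i+2\cdot6r_i=17r_i$.

A bundle for class $\ell$ carries at most $4\mu\,2^{\ell+1}h_{\min}$. A site receives at most one such amount from its own bundle, and at most $\sum_s2^{-s}\le2$ such amounts through the matchings. Summing over $\ell\le\ell(i')$, site $i'$ receives at most $48\mu h_{i'}\le h_{i'}/4$.

*Part 2.* A site of $S_t\setminus S_t^-$ is large or lies in $R\cup R'$. By Lemma 3, the total rent of these sites at stage $t$ is at most $(1/\mu+2\beta)f_t\cdot X^t$.

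*Part 3.* Put
$$A=\sum_tf_t\cdot X^t=\sum_tF_t\cdot\Delta^t,\qquad Y=\frac{DA}{m_0}=\frac{224LA}{\mu}.$$
The total rent is the sum of $F_{ti}$ over all openings. Large sites contribute at most $A/\mu$, and Step 3 contributes at most $\beta A$. It remains to bound Steps 1 and 6.

Fix a class. For an atom $e$ of level $s$, let $F^s(e)$ be the value of $F_t(e)$ at its entry to that level. Define
$$Y_s=\frac1{m_s}\sum_{e\text{ in level }s}F^s(e),\qquad \Xi_s=\frac1{m_s}\,(\text{total charge to atoms in level }s).$$
Then $Y_0\le Y$. We establish three bounds.

First, a promoted atom has been charged at least its current opening cost. Since $m_s=4m_{s+1}$,
$$Y_{s+1}\le4\,\Xi_s.\tag{4}$$

Second, Step 6 is the greedy algorithm for a transversal matroid. By the deficiency form of Hall's theorem, the number of rejected packets of price at least $\theta$ equals $|\mathcal A_\theta|-|\Gamma_t(\mathcal A_\theta)|$. Integrating over $\theta$, their total price is at most $\sum_P\chi(P)$. Each terminal packet has $28k_s\ge m_s$ atoms. So over all stages, Step 6 costs at most $\Xi_s$ at level $s$.

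Third, we bound the charges. Bundles, representatives and prices depend only on the input. Steps 5–7 at a level use no colors of higher levels, and never test which sites are open. Hence the atoms of level $s$, their numbers and their lives are determined by the input and the colors of lower levels.

Condition on those colors and apply Proposition 2 to the numbered atoms of level $s$. The terminal packets at stage $t$ are disjoint and consist of atoms alive at $t$. These atoms are numbered, since rule 5(a) did not apply. Also $|\Gamma_t(\mathcal A_\theta)|\le|\mathcal A_\theta|$, because the empty family is allowed in Step 7. So at least half of all charge goes to bad atoms.

By the choice of representatives, a single charge to $e$ is at most $F_t(e)\le F^s(e)$. Before its last charge, $e$ was unpromoted, so its total was at most $F^s(e)$. Its final total is thus at most $2F^s(e)$. Each atom is bad with probability at most $10e^{-L/8}\le1/(32\nu)$. Therefore
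$$\mathbb E\,\Xi_s\le\frac{\mathbb E\,Y_s}{8\nu}.\tag{5}$$

By (4) and (5), $\mathbb E\,Y_s\le Y/(2\nu)^s$. Summed over all $\nu$ classes, this gives
$$\sum_\ell\sum_{s\ge1}\mathbb E\,Y_s\le Y,\qquad \sum_\ell\sum_{s\ge0}\mathbb E\,\Xi_s\le Y/4 .$$
Given the lower levels, an atom of level $s$ is colored with probability at most $2/m_s$. So Step 1 costs at most $2\,\mathbb E\,Y_s$ in expectation for that level. The colors of level $0$ are shared, and cost at most $2Y$ in expectation for all classes together. Steps 1 and 6 thus have expected cost at most $5Y=O(L)A$. ∎

**Proof of Theorem 1.** Take $(X,q)$ from Lemma 1 and put $\bar g_n=f_{t_n}\cdot X_n+\gamma_{t_n}q_n$. Run Algorithm 1 down the scenario tree, with the same color draws on all paths. The set $S_n$ depends only on the path to $n$, and $S_n^-$ is the same for siblings. In the two-stage model all paths have the same input, so both sets depend only on the stage. The running time is polynomial, since $D$ is polynomial in $M$.

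By Parts 1 and 2 of Proposition 3, the policy is feasible and
$$g_n\le f_{t_n}(S_n^-)+O(L)\,\bar g_n$$
for every outcome of the colors. By (1),
$$\mathbb F(g)\le\sum_np_nf_{t_n}(S_n^-)+O(L)\,\mathbb F(\bar g).$$
Average Part 3 over the scenarios. The first sum has expectation at most $O(L)\sum_np_n\bar g_n\le O(L)\,\mathbb F(\bar g)$. Finally, $\mathbb F(\bar g)\le11z_{LP}$ and $L=O(\log2\nu)$. ∎

**Proof of Corollaries 1 and 2.** The first follows from the bounds on $\nu$ in Section 2.1. For the second, the value $\bar z$ found in Lemma 1 satisfies $\bar z/11\le z\le O(\log2\nu)\bar z$ in each model. Output $\bar z^{TS}/\bar z^{MS}$. ∎

**Proof of Lemma 4.** Put $\theta=5GZ$ and $B=2Z\theta^{2W}$. Give the edge above a vertex of height $y$ the length $\theta^{y+1}$, and place a customer at every vertex.

The first stage has no demand. Then list the requests in slot order. A request at a vertex of height $y$ gets $\theta^{2(W-y)}$ consecutive stages, each with demand $\theta^y$ at that vertex. The *period* of an object consists of the stages of the requests whose slots lie in its interval. Delete objects with an empty period.

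Each object $o$ becomes a site at the lowest vertex of its path. Its capacity is $h_o=\theta^y$, where $y$ is the height of the highest vertex of its path. Its rent is $(G+1)B$ in the stage just before its period, $B$ times its weight in the last stage of its period, and zero otherwise. In every stage after its period, add a demand $h_o$ at its location and call the site *retired*.

For Part 1, open the sites of the cover at the start of their periods, and all other sites when they retire. The rent is at most $2B$. Retired sites serve their added demand at no cost. A request of height $y$ is served by a covering site, which has capacity at least $\theta^y$ and is within distance $2\theta^y$. Each request costs at most $2\theta^{2W}$ over its stages, so shipping costs at most $B$.

For a fractional cover $x\le1$, let $X_o$ be $0$ before the period of $o$, then $x_o$ during it, and $1$ afterwards. At each stage of a request, use all retired sites and one covering site drawn with probability proportional to $x_o$. This is a solution of (2) with the same bounds.

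For Part 2, a plan of cost at most $GB$ opens no site before its period. The sites that it opens during their periods have weight at most $G$. Suppose that they fail to cover a request at a vertex $u$ of height $y$, and consider a stage of that request.

In the subtree of $u$, the capacity of the retired sites is offset by their added demand. Every other open site in this subtree is in its period, so its path ends below $u$. These sites have total capacity at most $Z\theta^{y-1}\le\theta^y/2$. At least $\theta^y/2$ units must therefore come from outside the subtree. This is impossible if $u$ is the root. Otherwise the stages of the request cost at least $\theta^{2W+1}/2>GB$, a contradiction. ∎

**Proof of Proposition 4.** Transform a column $x$ into a row $y$ by treating the coordinates $\kappa=K,\dots,1$ in turn. Before step $\kappa$, the string is $(x_1,\dots,x_\kappa,y_{\kappa+1},\dots,y_K)$. Its coordinates other than $\kappa$ determine two $\kappa$-boxes. Flip coordinate $\kappa$ if either box is in $\mathcal B$, and keep it otherwise.

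Each step permutes $\{0,1\}^K$, so the result is a perfect matching. Each box of $\mathcal B$ causes at most two flips. After a flip, the final cell lies in no $\kappa$-box. Without a flip, it lies in one of the two boxes examined, and neither is in $\mathcal B$. ∎

**Proof of Theorem 2.** Apart from Sections 3.1 and 3.2, notation in this proof is local.

*Step 1: Label Cover.* We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998), in the regular form of Feige (1998). There is $\delta>0$ such that, for each fixed $r$, a 3SAT formula can be mapped in polynomial time to a biregular bipartite graph $(\mathcal W,\mathcal V)$ with maps $\pi_{wv}:[7^r]\to[7^r]$ on its edges.

- If the formula is satisfiable, some labeling $\sigma$ has $\pi_{wv}(\sigma(w))=\sigma(v)$ on every edge.
- Otherwise no labeling achieves this on more than a $2^{-\delta r}$ fraction of the edges.

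In the second case, let $v$ be uniform and let $w,w'$ be independent uniform neighbors of $v$. Any two labelings $\sigma,\sigma'$ of $\mathcal W$ satisfy
$$\Pr\big[\pi_{wv}(\sigma(w))=\pi_{w'v}(\sigma'(w'))\big]\le2^{-\delta r}.\tag{6}$$
This follows by giving each $v$ the random label $\pi_{w'v}(\sigma'(w'))$.

*Step 2: Parameters.* Fix an integer $G\ge3$, and put $\ell=8G$ and $C=8\ell$. Choose $r=O(\log G)$ and a prime $q>|\mathcal W|$ of polynomial size such that
$$2^{-\delta r}+q^{-1/2}<\frac1{C\ell^2}.\tag{7}$$
Put $d=3r$, $K=16\ell d$ and $J=C2^K$.

There are sets $I_\sigma\subseteq[K]$ of size at most $d$, one for each label $\sigma$, such that any $\ell$ distinct labels have a union of size more than $\ell d/2$. To see this, form each set from $d$ independent uniform draws. A smaller union needs at least $\ell d/2$ repeated draws. This has probability at most $2^{\ell d}16^{-\ell d/2}=8^{-r\ell}$, and there are at most $7^{r\ell}$ choices of labels. For fixed $G$, the sets can be found by enumeration.

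For $U\subseteq[K]$, let $\Lambda(U)=\{\sigma:I_\sigma\subseteq U\}$. Then $|U|\le\ell d/2$ implies $|\Lambda(U)|<\ell$.

*Step 3: The covering instance.* Divide the *positions* $j\in[J]$ into consecutive blocks of size $C$, one for each column in order. Let $x(j)$ be the column of position $j$. Identify $\mathcal W$ with a subset of $\mathbb F_q$. For $a=(a',a'')$ and $b=(b',b'')$ in $\mathbb F_q^2$, put $a\circ b=a'b'+a''+b''$.

A *test* $\tau$ consists of a vertex $v\in\mathcal V$ and, for each position $j$, a neighbor $w_j$ of $v$, a pair $(a_j,b_j)$ with $a_j\circ b_j=w_j$, and a row $y_j$. Probabilities refer to a uniform test. Its *$j$th view* is
$$(a_1,\dots,a_j;\ b_j,\dots,b_J;\ y_{j+1},\dots,y_J).$$
This view determines $w_j$.

Below its root, the tree has one layer for each pair $(j,x)$ of a position and a column, in lexicographic order. The vertices of that layer are the tuples $(j,x,a_1,\dots,a_j)$. The parent of a vertex is the vertex of the preceding layer whose $a$-entries form a prefix of its own. Each test defines a root–leaf path, and $W=C4^K+1$.

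The slots are the pairs $(\tau,y)$ of a test and a row. Sort them lexicographically by $(b_J,y_J,\dots,b_1,y_1)$, then by $\tau$, then by $y$. For every box $Y$ there are two kinds of objects.

- **One for each test $\tau$.** Its path consists of the vertices on the path of $\tau$ in the layers $(j,x)$ with $x(j)$ a column of $Y$. Its slots are the $(\tau,y)$ with $y$ a row of $Y$. Its weight is $\Pr[\tau]/(d2^K)$.
- **One for each position $j$ and each $j$th view.** Its path consists of the vertices $(j,x,a_1,\dots,a_j)$ with $x$ a column of $Y$. Its slots are those whose test has the view's values of $b_j,\dots,b_J,y_{j+1},\dots,y_J$ and has $y_j$ among the rows of $Y$. Its weight is $\Pr[\text{view}]/(Jd2^K)$.

By the chosen orders, these are vertical paths and intervals of slots.

Consider the slot $(\tau,y)$ and the vertex on the path of $\tau$ in layer $(j,x)$. This pair is covered exactly by the objects of $\tau$ whose box contains $(x(j),y)$, and by the objects of its $j$th view whose box contains $(x,y_j)$. Make the pair a request if
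$$\pi_{w_jv}\big(\Lambda(U(x,y_j))\big)\cap\Lambda\big(U(x(j),y)\big)=\emptyset.\tag{8}$$
If no object covers the pair, both sets $U$ equal $[K]$ and (8) fails. So every request can be covered.

*Step 4: Satisfiable formulas.* Let $\sigma$ satisfy all edges. For each test, choose all $\kappa$-boxes with $\kappa\in I_{\sigma(v)}$. For each $j$th view, choose all $\kappa$-boxes with $\kappa\in I_{\sigma(w_j)}$. The weight is at most $2$. If one of the pairs above is uncovered, then $\sigma(v)$ lies in the intersection (8), so the pair is not a request.

*Step 5: A light cover gives agreement.* Suppose there is a cover of weight at most $G$. Apply Proposition 4 to the chosen boxes of each test and of each view.

For a test $\tau$ and a position $j$, let $U_j$ be the set $U$ of the matched cell of $\tau$ in column $x(j)$. It is the same throughout a block. Let $U_j'$ be the set $U$ of the matched cell of the $j$th view in row $y_j$. These two cells define an uncovered pair, which cannot be a request. Hence
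$$\pi_{w_jv}(\Lambda(U_j'))\cap\Lambda(U_j)\ne\emptyset.\tag{9}$$

The row $y_j$ is uniform and independent of the $j$th view. For uniform $j$ and $\tau$, Proposition 4 therefore gives $\mathbb E(|U_j|+|U_j'|)\le2dG$. Call $j$ *good* if both sets have size at most $\ell d/2=4dG$. By Markov's inequality, this has probability at least $1/2$.

Let $g$ be the number of good positions in a uniform block, so that $\mathbb Eg\ge C/2$. Choose a label in (9) for each good position. Fewer than $\ell$ labels are available in the block. So at least $g^2/\ell-g$ ordered pairs of distinct good positions share a label. The expectation of this number is at least $C^2/(4\ell)-C=C$.

Thus some fixed $j<j'$ are both good and share a label with probability at least $1/C$. Choose labels uniformly from $\Lambda(U_j')$ and $\Lambda(U_{j'}')$, independently for each value of the view and its row, and fix the best choices. This gives a label $\sigma_j$ depending only on the $j$th view and $y_j$, and similarly $\sigma_{j'}$, with
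$$\Pr\big[\pi_{w_jv}(\sigma_j)=\pi_{w_{j'}v}(\sigma_{j'})\big]\ge\frac1{C\ell^2}.\tag{10}$$

*Step 6: Unsatisfiable formulas.* For fixed $w$, the matrix $P(a,b)=\mathbf 1[a\circ b=w]/q$ is doubly stochastic. Counting common solutions gives $PP^{\mathsf T}=I/q+(E-E')/q^2$. Here $E$ is the all-ones matrix, and $E'$ is the positive semidefinite matrix that indicates equal first coordinates. So the second singular value of $P$ is at most $q^{-1/2}$. The same holds for tensor products of such matrices.

Condition on all parts of the test except the pairs $(a_i,b_i)$ with $j<i<j'$. The left label in (10) is then a function of these $b_i$, and the right label is a function of these $a_i$. Let $p$ and $p'$ be their distributions. By the singular value bound, they agree with probability at most
$$\sum_\sigma p_\sigma p'_\sigma+q^{-1/2}\sum_\sigma\sqrt{p_\sigma p'_\sigma}\ \le\ \sum_\sigma p_\sigma p'_\sigma+q^{-1/2}.$$
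Replacing these $a_i$ and $b_i$ by independent uniform vectors therefore lowers the probability in (10) by at most $q^{-1/2}$.

After this replacement, consider all rows, all $a_i$ with $i<j'$, all $b_i$ with $i>j$, and the first coordinates of $b_j$ and $a_{j'}$. Together they are independent of $(v,w_j,w_{j'})$. Once they are fixed, $\sigma_j$ is a function of $w_j$ and $\sigma_{j'}$ is a function of $w_{j'}$. For an unsatisfiable formula, (6) thus bounds the probability in (10) by $2^{-\delta r}+q^{-1/2}$. This contradicts (7), so every cover has weight more than $G$.

*Step 7: Conclusion.* For fixed $G$, both $J$ and $W$ are constant. The number of tests times $Jd2^K$ is a common denominator of the weights, so $Z$ can be taken polynomial. By Lemma 4, it is NP-hard to distinguish $z\le3B$ from $z>GB$, with polynomially bounded data and at most $W=2^{O(G\log G)}$ distinct capacities. Taking the largest $G$ with $W\le\nu$ proves the theorem. ∎

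## Appendix C. An Example to Illustrate Tightness

**Example 1.** Let $K$ be a positive multiple of $4$. Take as the tree a path whose $2^K$ vertices are the columns, and let the slots be the rows. The objects are the boxes, each of weight $2^{-K}$. The requests are the cells with $|U(x,y)|\le K/2$.

Every request lies in at least $K/2$ boxes. Giving each box the value $2/K$ is therefore a fractional cover of weight $2$.

For an integral cover $\mathcal B$, none of the $2^K$ cells of Proposition 4 is a request. Hence $2|\mathcal B|>2^KK/2$, and the weight of $\mathcal B$ exceeds $K/4$. Lemma 4 with $G=K/4$ gives an instance with $\nu\le2^K$ and
$$z/z_{LP}>K/12\ge(\log\nu)/12 .$$
Here $Z=2^{O(K)}$, so $\log\log(4h_{\max}/h_{\min})=O(K)$. The bound in Corollary 1 is thus also tight relative to (2).
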